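\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize, noabbrev]{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\conv}[1]{\mathrm{conv}(#1)}
\newcommand{\EXP}{\mathsf{EXPTIME}}

\title{Computing the Depth of a Polytope Is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The depth complexity of a polytope is the number of rounds of pairwise convex hulls and Minkowski sums needed to build it from points. It equals the least depth, at unrestricted width, of a convex max network computing its support function. We determine how hard it is to find this number. For a polytope given by the list of its vertices, the problem is decidable and EXPTIME-complete. In particular, it has no polynomial-time algorithm, unconditionally. The same holds for the minimal depth of an Input Convex Neural Network (ICNN) computing a given maximum of linear functions.

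  The construction has two further consequences. Although every ReLU network can be flattened to two hidden layers, it is EXPTIME-hard to decide whether a convex max network with three hidden layers can be flattened to one with two. Also, there are functions with only $k$ linear pieces for which every convex max network of minimal depth, and every ICNN of minimal depth, has width $2^{\Omega(k^{1/4})}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{convex max network}, also called a monotone maxout network, is a finite sequence of gates $\max\{f,g\}$, where each of $f$ and $g$ is an affine function of the input plus a nonnegative combination of earlier gates. The output has the same form as $f$ and $g$. The \textit{depth}, or number of hidden layers, is the largest number of gates on a path, and the \textit{first layer} consists of the gates that use no other gate. Requiring $g=0$ in every gate gives the \textit{Input Convex Neural Networks} (ICNNs) of \cite{amos}. Allowing coefficients of both signs gives a model equivalent to ordinary ReLU networks.

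For ReLU networks, the minimal depth problem of \cite{arora, hertrich} was recently settled.

\begin{theorem}[Brunck, Hertrich, Rue\ss, Stade and Yehudayoff \cite{two}, Theorem 1; see also Zimmermann \cite{zimmermann}] \label{thm:two}
  Every continuous piecewise linear function is computed by a ReLU network with two hidden layers.
\end{theorem}

The convex models have no such collapse, and their depth is best described through polytopes. Let $\cD_0=\cI_0$ be the class of single points. For $m\geq1$, let
\begin{align*}
  \cD_m&=\Big\{\sum_{s=1}^q\conv{Q_s,R_s} : q\geq 1,\ Q_s,R_s\in\cD_{m-1}\Big\},\\
  \cI_m&=\Big\{\sum_{s=1}^q\conv{Q_s,R_s} : q\geq 1,\ Q_s\in\cI_{m-1},\ R_s\in\cI_0\Big\},
\end{align*}
where the sums are Minkowski sums. These classes increase with $m$ and are closed under Minkowski sums and affine maps. The class $\cD_1=\cI_1$ consists of the zonotopes. Following Valerdi \cite{valerdi}, the \textit{depth complexity} $d(P)$ is the least $m$ with $P\in\cD_m$, and $d_0(P)$ is the least $m$ with $P\in\cI_m$.

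The polytope $P=\conv{v_1,\ldots,v_k}$ has support function
\[
  \cF P(x)=\max\{v_1\cdot x,\ldots,v_k\cdot x\}.
\]
A network for $\cF P$ still computes $\cF P$ when its biases are set to zero, and its maxima and sums then correspond to convex hulls and Minkowski sums. Hence $d(P)$ and $d_0(P)$ are the minimal depths of a convex max network and of an ICNN computing $\cF P$ \cite{hertrich, monotone, approx}. We write $d_{\mathrm{ReLU}}(P)$ for the minimal depth of a ReLU network, and $G(P)$ for the graph of $P$.

\begin{theorem}[Valerdi \cite{valerdi}, Sections 2 and 3] \label{thm:valerdi}
  If $P$ has $k$ vertices and $G(P)$ has a complete subgraph on $s$ vertices, then
  \[
    \lceil\log_2 s\rceil\leq d(P)\leq\lceil\log_2 k\rceil .
  \]
\end{theorem}

The lower bound, which \cite{valerdi} credits to Santos, gives the depth of simplices, cross-polytopes and, in dimension at least four, cyclic polytopes. Bakaev, Brunck, Hertrich, Reichman, and Yehudayoff \cite{monotone} computed $d_0$ for simplices and proved that it is unbounded in dimension three. The lower bound for simplices was made stable under approximation in \cite{approx, symmetry}.

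These results concern particular families or particular obstructions. Even for a bipyramid over a triangle, where \cref{thm:valerdi} leaves the values $2$ and $3$, the computation in \cite{valerdi} uses a separate argument and an assumption on the position of the apices. The definition suggests no algorithm, since it bounds neither the number of summands nor the size of the intermediate polytopes. Can $d(P)$ be computed? Is there an efficiently checkable criterion that always determines it? To our knowledge, neither an algorithm nor a hardness result was previously known for polytopes given by their vertices.\\

\noindent\textit{Complexity Results}\\

All inputs are rational, and $L$ denotes their bit length. Hardness refers to polynomial-time many-one reductions.

\begin{theorem} \label{thm:main}
  Let a polytope $P$ be given by the list of its $k$ vertices.
  \begin{enumerate}[label=(\alph*)]
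  \item The numbers $d(P)$ and $d_0(P)$ can be computed in time $2^{O(k^2)}L^{O(1)}$.
  \item Given $P$ and $m$, it is $\EXP$-complete to decide whether $d(P)\leq m$. This remains true when $k\leq 2^{m+1}$ and a complete subgraph of $G(P)$ on $2^m$ vertices is supplied.
  \item Given $P$ and $m$, it is $\EXP$-complete to decide whether $d_0(P)\leq m$.
  \end{enumerate}
\end{theorem}

By the time hierarchy theorem, there is $c>0$ such that no algorithm computes $d$ or $d_0$ in time $O(2^{L^c})$. Unless $\mathsf{NP}=\EXP$, no system of polynomial-size, efficiently checkable certificates proves all true lower bounds on depth, or all true upper bounds. By (b), the full difficulty is already present when the two bounds of \cref{thm:valerdi} differ by one.

The depth $m$ in \cref{thm:main} grows with the instance. When the function is given as a network, hardness holds for the convex counterpart of the question answered by \cref{thm:two}.

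\begin{theorem} \label{thm:flatten}
  Given a convex max network with three hidden layers, it is $\EXP$-hard to decide whether some convex max network with two hidden layers computes the same function.
\end{theorem}

In \cref{sec:upper}, we express depth by a linear program of exponential size. We also note that $d_{\mathrm{ReLU}}(P)$ can be computed in polynomial time.

In \cref{sec:zonotopes}, we show that it is $\EXP$-hard to decide whether a zonotope fits between two polytopes given by their vertices. The generators of the zonotope encode a probability distribution on local pieces of an exponentially long computation. The exponentially many facets of the outer polytope check that these pieces agree.

In \cref{sec:lower}, we study equality in the lower bound of \cref{thm:valerdi}. For a suitable arrangement of faces, equality forces a prescribed set of vertices to lie in a single zonotope inside $P$. We combine these ingredients in \cref{sec:polytopes}.

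For comparison, zonotope containment is $\mathsf{coNP}$-complete \cite{kulmburg}. Nesting a polytope with few vertices between two others \cite{dobbins} and training a network of given architecture \cite{bertschinger} are $\exists\R$-complete. All three problems lie in $\mathsf{PSPACE}$.\\

\noindent\textit{Implications for the Width of Convex Networks}\\

A maximum of $k$ linear functions can be computed with $k-1$ gates in either convex model. Insisting on minimal depth can make the network exponentially larger than this.

\begin{theorem} \label{thm:width}
  For every $N\geq2$ there is a polytope $P$ with $k=O(N^4)$ vertices such that every convex max network of depth $d(P)$ for $\cF P$, and every ICNN of depth $d_0(P)$ for $\cF P$, has at least $2^N$ gates in its first layer. On the other hand, $\cF P$ has a convex max network of depth $d(P)+1$ with $k-1$ gates.
\end{theorem}

Exponential lower bounds such as those in \cite{telgarsky, stargalla} concern functions with exponentially many linear pieces. In \cref{thm:width}, the bound is exponential in a power of the number of pieces itself. This is optimal up to the value of that power, because $2^{O(k^2)}$ gates always suffice at minimal depth (\cref{sec:upper}).

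\section{Complexity Upper Bounds} \label{sec:upper}

Write $P=\conv{v_1,\ldots,v_k}=\{x\in\R^n:Ux\leq\beta\}$. By running through the subsets of vertices, we find such a system in time $2^kL^{O(1)}$, with at most $2^k+2n$ rows and entries of polynomial bit length.

We record an intermediate polytope only through some points inside it and some inequalities around it. For a nonempty $I\subseteq[k]$, let $\cC_j(I)$ be the set of pairs $(b,p)$, with $p=(p_i)_{i\in I}\in(\R^n)^I$, such that
\[
  \{p_i:i\in I\}\subseteq Q\subseteq\{x:Ux\leq b\}\quad\text{for some } Q\in\cD_j .
\]
This is a convex cone, as $\cD_j$ is closed under sums and dilations. We have $d(P)\leq m$ exactly when $(\beta,(v_i)_{i\in[k]})\in\cC_m([k])$. The cone $\cC_0(I)$ is defined by the linear conditions that all $p_i$ coincide and $Up_i\leq b$.

For nonempty $I_1,I_2$ with union $I$, let $\cC_j(I_1,I_2)$ be the convex cone of all $(b,p)$ with
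\begin{equation} \label{eq:pair}
  (b,p|_{I_1})\in\cC_{j-1}(I_1)\quad\text{and}\quad(b,p|_{I_2})\in\cC_{j-1}(I_2).
\end{equation}
The next recursion is in the spirit of Balas's formulation for unions of polyhedra \cite{balas}.

\begin{lemma} \label{lem:cones}
  For $j\geq1$, the cone $\cC_j(I)$ is the sum of the cones $\cC_j(I_1,I_2)$ over all such pairs $(I_1,I_2)$.
\end{lemma}
\begin{proof}
  The convex hull of two polytopes witnessing \eqref{eq:pair} witnesses $(b,p)\in\cC_j(I)$. This gives one inclusion.

  Conversely, let $Q=\sum_s\conv{Q_s,R_s}$ witness $(b,p)\in\cC_j(I)$. Let $b_s$ list the maxima of the rows of $U$ over $\conv{Q_s,R_s}$. Then $\sum_s b_s\leq b$, and we increase $b_1$ to obtain equality. Write
  \[
    p_i=\sum_s\big(\lambda_{is}q_{is}+(1-\lambda_{is})r_{is}\big),\qquad q_{is}\in Q_s,\quad r_{is}\in R_s,\quad\lambda_{is}\in[0,1].
  \]
  Fix $s$ and $\theta\in[0,1]$. Put $I_1=\{i:\lambda_{is}>\theta\}$ and $I_2=I\setminus I_1$, and let $p^{s,\theta}$ have entries $q_{is}$ on $I_1$ and $r_{is}$ on $I_2$. If one of the two sets is empty, replace it by a singleton $\{i\}\subseteq I$, for which the point $p_i^{s,\theta}$ itself is a witness. In all cases $(b_s,p^{s,\theta})\in\cC_j(I_1,I_2)$. Finally,
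  \[
    (b,p)=\sum_s\int_0^1(b_s,p^{s,\theta})\,d\theta ,
  \]
  and each integrand takes finitely many values.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}(a)]
  Since $d(P)\leq d_0(P)<k$, it suffices to test each $m<k$. Expand $\cC_m([k])$ by \cref{lem:cones}, with new variables for each summand. The recursion tree has height $m$ and degree at most $2\cdot3^k$. We obtain a rational linear system of size $2^{O(k^2)}L^{O(1)}$, whose feasibility is decidable in time polynomial in its size \cite{schrijver}.

  For $d_0$, define the cones with $\cI_j$ in place of $\cD_j$, and use $\cC_0(I_2)$ in the second condition of \eqref{eq:pair}. The proof of \cref{lem:cones} is unchanged.
\end{proof}

A rational solution of the system gives a construction of $P$, with one convex hull for each summand in the tree. Thus, for rational $P$, minimal depth is attained in both models with rational weights and $2^{O(k^2)}$ gates.

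\begin{proposition} \label{prop:relu}
  The number $d_{\mathrm{ReLU}}(P)$ can be computed from the vertices of $P$ in polynomial time.
\end{proposition}
\begin{proof}
  A network with one hidden layer and no biases computes a linear function plus $\sum_i c_i|g_i\cdot x|$, with pairwise nonparallel $g_i\neq0$. Convexity across the hyperplane $g_i^\perp$ forces $c_i\geq0$. Together with \cref{thm:two}, this shows that $d_{\mathrm{ReLU}}(P)$ is $0$ for a point, $1$ for any other zonotope, and $2$ otherwise.

  To recognize zonotopes (compare \cite{deza}), find the edges of $P$ by linear programming and choose one from each parallel class. Then $P$ is a zonotope exactly when it is a translate of their sum. Compute the vertices of the partial sums one after another. Adding a segment never decreases the number of vertices, so we may reject as soon as there are more than $k$.
\end{proof}

\section{Nested Zonotopes} \label{sec:zonotopes}

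We start from a problem about random sign vectors. A \textit{marginal system} on $N\geq 2$ variables consists of a list of \textit{forbidden patterns} $(I,s)$, with $I\subseteq[N]$ and $s\in\{\pm1\}^I$, and a list of \textit{blocks} $I\subseteq[N]$. In both lists we require $|I|\geq2$. A \textit{solution} is a random vector $x\in\{\pm1\}^N$ such that $\Pr[x_I=s]=0$ for every forbidden pattern, and $x_I$ is uniformly distributed for every block. It is \textit{isotropic} if $\E x_i=0$ and $\E x_ix_j=0$ for all $i\neq j$.

The following lemma is a succinct form of the $\mathsf{P}$-hardness of linear programming \cite{dobkin, trevisan}, analogous to the $\EXP$-completeness of succinct zero-sum games \cite{feigenbaum}. We prove the version we need.

\begin{lemma} \label{lem:marginal}
  For every language $\mathcal L\in\EXP$ there is a polynomial-time map from words $w$ to marginal systems such that the system has an isotropic solution if $w\in\mathcal L$, and no solution if $w\notin\mathcal L$.
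\end{lemma}
\begin{proof}
  Fix a deterministic one-tape machine deciding $\mathcal L$ in exponential time. Choose $M=2^\ell$, with $\ell$ polynomial in $|w|$, so that the run on $w$ takes fewer than $M$ steps and fits on a circular tape of length $M$. Let $\gamma:\Z_M\times\Z_M\to\{0,1\}^c$ be its tableau, with the halting configuration repeated up to row $M-1$. Here $c$ is a constant, $\gamma(0,i)$ is computable in polynomial time, and a fixed map $F:\{0,1\}^{3c}\to\{0,1\}^c$ satisfies
  \[
    \gamma(t,i)=F\big(\gamma(t-1,i-1),\gamma(t-1,i),\gamma(t-1,i+1)\big)\qquad(t\neq0).
  \]
  We have $w\in\mathcal L$ exactly when no entry of row $M-1$ carries the rejecting state.

  A \textit{record} consists of a position $(t,i)\in\Z_M^2$ and three strings $\alpha_{-1},\alpha_0,\alpha_1\in\{0,1\}^c$. Its output $\omega$ is $\gamma(0,i)$ if $t=0$, and $F(\alpha_{-1},\alpha_0,\alpha_1)$ otherwise. The record is \textit{legal} unless $t=M-1$ and $\omega$ carries the rejecting state. We attach \textit{labels} to each record. One label is its position. For each $\delta\in\{-1,0,1\}$, $\varepsilon\in\{0,1\}$ and $j\in[c]$, there is a further label
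  \[
    \begin{cases}
      (t,\ i,\ \omega_j) & \text{if } t\equiv\varepsilon \pmod 2,\\
      (t-1,\ i+\delta,\ 1-\alpha_{\delta,j}) & \text{otherwise.}
    \end{cases}
  \]
  Its first entry always has parity $\varepsilon$. Thus every label ranges over a set of size $M^2$, which we identify with $\{0,1\}^{2\ell}$.

  Consider a random record with uniform position. For $t\equiv\varepsilon$, the label indexed by $(\delta,\varepsilon,j)$ takes the value $(t,i,1)$ with probability
  \[
    M^{-2}\big(\Pr[\omega_j=1\mid(t,i)]+\Pr[\alpha_{\delta,j}=0\mid(t+1,i-\delta)]\big),
  \]
  and the values $(t,i,0)$ and $(t,i,1)$ have total probability $2M^{-2}$. Hence all labels are uniform if and only if
  \begin{equation} \label{eq:consistent}
    \Pr[\alpha_{\delta,j}=1\mid(t+1,i-\delta)]=\Pr[\omega_j=1\mid(t,i)]\qquad\forall\, t,i,\delta,j .
  \end{equation}
  If $w\in\mathcal L$, the choice $\alpha_\delta=\gamma(t-1,i+\delta)$ gives a legal record satisfying \eqref{eq:consistent}. Conversely, \eqref{eq:consistent} and induction on $t=0,\ldots,M-1$ show that $\omega=\gamma(t,i)$ almost surely at position $(t,i)$. Legality then implies $w\in\mathcal L$. So $w\in\mathcal L$ exactly when some random legal record has all its labels uniform.

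  Now build a Boolean circuit of polynomial size and fan-in at most two whose input is a record and one extra bit $r_\lambda$ for each label $\lambda$. The circuit tests legality and computes the strings
  \[
    (r_\lambda,\ \lambda_1\oplus r_\lambda,\ \ldots,\ \lambda_{2\ell}\oplus r_\lambda).
  \]
  Identify bits with signs. For each gate, including the input gates, introduce three variables whose product represents its value. Introduce one more variable for each bit of each string, and declare each string a block. We require that every gate is evaluated correctly, that the legality test succeeds, and that every block variable equals the value of its gate. Each requirement involves between three and nine variables, so it is expressed by a bounded number of forbidden patterns.

  A solution gives a random legal record with uniform labels. Conversely, given such a record, choose the bits $r_\lambda$ independently and uniformly. Then choose each triple independently and uniformly subject to its product. This is a solution, and we check that it is isotropic. Given all gate values and all other triples, any two variables of a triple are independent uniform signs. So all the required moments involving a triple vanish. The variables within one block are independent and uniform. For variables in two different blocks, flipping the bit $r_\lambda$ of the first block preserves the distribution and negates their product.
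\end{proof}

Fix a marginal system and put $n=N+1$. In $\R^n$, with coordinates $z_0,\ldots,z_N$, let $V=\{\pm e_0,\ldots,\pm e_N\}$ and let $\Diamond=\conv{V}$ be the cross-polytope. Define the polytope $B$ by
\begin{align}
  |z_0|+|z_i|&\leq1 &&\text{for } i\in[N], \label{eq:B1}\\
  \big|s\cdot z_I-(|I|-1)z_0\big|&\leq|I|-1 &&\text{for forbidden } (I,s), \label{eq:B2}\\
  \|z_I\|_1+(|I|-1)|z_0|&\leq|I|-1+2^{1-|I|} &&\text{for blocks } I. \label{eq:B3}
\end{align}
Since $|I|\geq2$ throughout, we have
\begin{equation} \label{eq:round}
  \Diamond\cup[-\tfrac13,\tfrac13]^n\subseteq B\subseteq[-1,1]^n .
\end{equation}
To a random vector $x\in\{\pm1\}^N$ we associate the zonotope
\[
  Z_x=\sum_{\xi\in\{\pm1\}^N}\Pr[x=\xi]\,\big[-(1,\xi),(1,\xi)\big],\qquad \cF Z_x(y)=\E\,|y\cdot(1,x)| .
\]

\begin{lemma} \label{lem:B}
  \begin{enumerate}[label=(\alph*)]
  \item $Z_x\subseteq B$ if and only if $x$ is a solution with $\E x=0$.
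  \item Every zonotope $Z$ with $\Diamond\subseteq Z\subseteq B$ is a translate of $Z_x$ for some solution $x$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) Since $\E|1\pm x_i|=1\pm\E x_i$, the inequalities \eqref{eq:B1} hold on $Z_x$ exactly when $\E x=0$. Assume this. The number $s\cdot x_I-(|I|-1)$ equals $1$ if $x_I=s$, and is negative otherwise. Therefore
  \[
    \E\,\big|s\cdot x_I-(|I|-1)\big|=|I|-1+2\Pr[x_I=s].
  \]
  So \eqref{eq:B2} holds on $Z_x$ exactly when $\Pr[x_I=s]=0$. The left side of \eqref{eq:B3} is the maximum over $s\in\{\pm1\}^I$ of the left side of \eqref{eq:B2}. Thus \eqref{eq:B3} holds on $Z_x$ exactly when $\Pr[x_I=s]\leq2^{-|I|}$ for all $s$, that is, when $x_I$ is uniform.

  (b) The polytopes $\Diamond$ and $B$ are symmetric about the origin, so $\frac12Z+\frac12(-Z)$ also lies between them. This is a translate of $Z$ of the form $\sum_g[-g,g]$, with nonzero generators $g$. As it contains $e_0$ and $e_i$, we have $\sum_g|g_0|\geq1$ and $\sum_g|g_i|\geq1$. By \eqref{eq:B1},
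  \[
    \sum_g\max\{|g_0|,|g_i|\}=\frac12\sum_g\big(|g_0+g_i|+|g_0-g_i|\big)\leq1 .
  \]
  Hence $\sum_g|g_0|=1$, and $|g_i|=|g_0|$ for all $g$ and $i$. The translate is therefore of the form $Z_x$, and (a) applies.
\end{proof}

The number of edge directions of $Z_x$ equals the size of the support of $x$.

The polytope $B$ may have exponentially many vertices, so it cannot be used directly. It is, however, a section of a polytope with few vertices. To confine a zonotope to this section, we force it to have several faces parallel to the section at a common vertex, and use that it contains their sum.

\begin{proposition} \label{prop:nested}
  From a marginal system one can compute in polynomial time finite sets $A$ and $C$ of rational points such that, with $W=\conv{A\cup C}$, the following hold.
  \begin{enumerate}[label=(\alph*)]
  \item For each $a\in A$, some coordinate function $\varphi_a$ vanishes at $a$ and is positive on $(A\setminus\{a\})\cup C$.
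  \item If the system has an isotropic solution, there is a zonotope $Z$ with $A\subseteq Z\subseteq W$.
  \item If a zonotope $Z$ with $q$ edge directions satisfies $A\subseteq Z\subseteq W$, the system has a solution supported on at most $q$ points.
  \item One can compute in polynomial time a Minkowski sum $D$ of polytopes with at most four vertices each such that $A\subseteq D\subseteq W$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Write the constraints \eqref{eq:B1}--\eqref{eq:B3} as $\|E_\rho z\|_1\leq1$ for $\rho\in[r]$. Then $z\in B$ exactly when $z=z^+-z^-$ and
  \begin{equation} \label{eq:lift}
    E_\rho(z^+-z^-)=y_\rho^+-y_\rho^-,\qquad\mathbf 1\cdot(y_\rho^++y_\rho^-)+s_\rho=1\qquad(\rho\in[r])
  \end{equation}
  for some nonnegative $z^\pm,y_\rho^\pm,s_\rho$. By \eqref{eq:round}, after adding one slack variable, we may require all these nonnegative variables to sum to $n+r$. They then range over a simplex. Map this simplex affinely to $\R^n\times\R^{n'}$, recording $z^+-z^-$ in the first factor and the residuals of the equations \eqref{eq:lift} in the second. The image $\widehat B$ is the convex hull of an explicit list of polynomially many points. Identifying $\R^n$ with $\R^n\times\{0\}$, we have
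  \[
    B=\widehat B\cap\R^n .
  \]

  Put $T=3n$. For $t\in[T]$ and $v\in V$, let
  \[
    \Omega_t=\big(\{\pm1\}^n\cup V\big)\times\{t\},\qquad J_{v,t}=\{(\sigma,t)\in\Omega_t:\sigma\cdot v=1\}.
  \]
  Let $\Omega=\bigcup_t\Omega_t$, and let $\cJ$ consist of the empty set and the sets $J_{v,t}$. Each $J_{v,t}$ has $2^{n-1}+1$ elements. Two different sets $J_{v,t}$ and $J_{v',t'}$ share $2^{n-2}$ elements if $t=t'$ and $v\neq-v'$, and none otherwise. The \textit{tag} $\tau(J)$ of a subset $J\subseteq\Omega$ is the vector with the $p=|\cJ|+T$ coordinates
  \[
    \tau_{J'}(J)=|J\triangle J'|\quad(J'\in\cJ),\qquad\tau_t(J)=|J\setminus\Omega_t|\quad(t\in[T]).
  \]
  It is an affine function of the indicator vector of $J$. With $H=p^2|\Omega|$, define simplices in $\R^p$ by
  \begin{align*}
    \Delta&=\{\tau:\text{all coordinates are at least }1,\ \mathbf 1\cdot\tau\leq H\},\\
    \Delta_t&=\{\tau:\tau_t=0,\ \text{all other coordinates are at least }1,\ \mathbf 1\cdot\tau\leq H\}.
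  \end{align*}
  The set $A$ consists of the points
  \[
    o=(0,\tau(\emptyset))\qquad\text{and}\qquad a_{v,t}=(v/T,\ \tau(J_{v,t})).
  \]
  The set $C$ consists of the generating points of the products $\widehat B\times\Delta$ and $\Diamond\times\Delta_t$, $t\in[T]$, obtained by pairing the listed points of the factors. The cardinalities above give all coordinates explicitly, so $A$ and $C$ are computable in polynomial time.\\

  (a) For the point of $A$ with tag $\tau(J)$, take the coordinate $\tau_J$.\\

  (b) Let $x$ be an isotropic solution and put $\mu_\sigma=\Pr[(1,x)\in\{\sigma,-\sigma\}]$, which is zero for $\sigma\in V$. Then $Z_x=\sum_\sigma[0,\mu_\sigma\sigma]$. For $J\subseteq\Omega$, set
  \[
    z(J)=\frac1T\sum_{(\sigma,t)\in J}\mu_\sigma\sigma .
  \]
  The convex hull $Z$ of all points $(z(J),\tau(J))$ is an affine image of the cube $[0,1]^\Omega$, hence a zonotope. It contains $A$, because isotropy gives
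  \[
    T\,z(J_{v,t})=\E\big[\big(v\cdot(1,x)\big)\,(1,x)\big]=v .
  \]
  Let $J\notin\cJ$. Then $\tau_{J'}(J)\geq1$ for every $J'\in\cJ$. The point $z(J)$ is an average of $T$ points of $Z_x$, so it lies in $B$ by \cref{lem:B}(a). If $J$ is contained in no $\Omega_t$, then $\tau(J)\in\Delta$. If $J\subseteq\Omega_t$, then $\tau(J)\in\Delta_t$ and $z(J)\in\frac1TB\subseteq\Diamond$. In both cases $(z(J),\tau(J))\in\conv{C}$. Thus $Z\subseteq W$.\\

  (c) The point $o$ is a vertex of $W$, hence of $Z$. So $Z=o+\sum_{g\in\Gamma}[0,g]$ for a set $\Gamma$ of $q$ nonzero vectors. Each $\tau_t$ is nonnegative on $W$ and vanishes at $o$. It follows that
  \[
    Z\cap\{\tau_t=0\}=o+Z_t,\qquad Z_t=\sum_{g\in\Gamma_t}[0,g],\qquad\Gamma_t=\{g\in\Gamma:\tau_t(g)=0\}.
  \]
  For $t\neq t'$, the only point of $A\cup C$ with $\tau_t=\tau_{t'}=0$ is $o$, and so the same holds for $W$. Hence the sets $\Gamma_t$ are pairwise disjoint, and $o+\sum_tZ_t\subseteq Z$.

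  Let $\pi$ delete the tag coordinates. Then $\pi(o)=0$ and $\pi(W)\subseteq\widehat B$. Every point of $A\cup C$ with $\tau_t=0$ projects into $\Diamond$, and $o+Z_t$ contains $a_{v,t}$ for all $v\in V$. Therefore $\frac1T\Diamond\subseteq\pi(Z_t)\subseteq\R^n$, and
  \[
    \Diamond\subseteq\sum_t\pi(Z_t)\subseteq\widehat B\cap\R^n=B .
  \]
  This zonotope has at most $q$ edge directions, and \cref{lem:B}(b) gives the solution.\\

  (d) Take
  \[
    D=o+\sum_{v\in V}\sum_{i=1}^n\conv{0,\ a_{v,3i-2}-o,\ a_{v,3i-1}-o,\ a_{v,3i}-o}.
  \]
  Clearly $A\subseteq D$. A vertex of $D$ has the form $(z,\tau)=o+\sum_{(v,t)\in\cS}(a_{v,t}-o)$, where each $v$ occurs in at most $n$ pairs of $\cS$. If $|\cS|\leq1$, the vertex lies in $A$, so assume $|\cS|\geq2$. We have $z\in[-\frac13,\frac13]^n\subseteq B$. Each coordinate of $\tau$ is at most $(|\cS|+1)|\Omega|\leq p|\Omega|$, so $\mathbf 1\cdot\tau\leq H$. For $J'\in\cJ$,
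  \[
    \tau_{J'}=|J'|+\sum_{(v,t)\in\cS}\big(|J_{v,t}|-2|J_{v,t}\cap J'|\big).
  \]
  A term of the sum equals $-|J'|$ if $J_{v,t}=J'$, and is at least $1$ otherwise. Hence $\tau_{J'}\geq1$. If two values of $t$ occur in $\cS$, then $\tau\in\Delta$. If only one value $t$ occurs, then $\tau\in\Delta_t$ and $\|z\|_1\leq2n/T\leq1$. In both cases $(z,\tau)\in\conv{C}$.
\end{proof}

\section{Depth Lower Bounds} \label{sec:lower}

We first state the complete subgraph bound for both models.

\begin{lemma} \label{lem:clique}
  Suppose $G(Q)$ has a complete subgraph on $s$ vertices. If $Q\in\cD_j$, then $s\leq2^j$. If $Q\in\cI_j$, then $s\leq j+1$.
\end{lemma}
\begin{proof}
  The first claim is \cref{thm:valerdi}. The second is clear for $s\leq2$. For $s\geq3$, \cite[Lemma 1]{valerdi} states that in any Minkowski decomposition of $Q$, the graph of some summand has a complete subgraph on $s$ vertices. We thus find one in a polytope $\conv{Q_1,p}$, with $Q_1\in\cI_{j-1}$ and $p$ a point. At least $s-1$ of its vertices lie in $Q_1$ and are pairwise adjacent there. Induction gives $s-1\leq j$.
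\end{proof}

Let $X$ and $K$ be disjoint sets of vertices of a polytope $P$, with $X\neq\emptyset$ and $|K|\geq2$. Suppose $X$ is partitioned into vertex sets of parallelograms, which we call \textit{squares}. We say that $(X,K)$ is a \textit{frame} of $P$ if $\conv{S\cup\{u,u'\}}$ is a $4$-dimensional face of $P$ for every square $S$ and all distinct $u,u'\in K$. Such a face is a twofold pyramid over $S$. Consequently, the sides of the squares are edges of $P$, each point of $K$ is adjacent to all other points of $X\cup K$, and each pyramid $\conv{S\cup\{u\}}$ is a face of $P$. Fix a frame for the rest of this section.

The polytopes in our induction need not lie in $P$, but they will respect some of its tangent cones. We say that $Q$ \textit{carries} a set $Y\subseteq X\cup K$ if
\[
  Y\subseteq Q\qquad\text{and}\qquad Q\subseteq y+\mathrm{cone}(P-y)\quad\forall y\in Y .
\]
Given $Y\subseteq Q$, the second condition says that every linear functional maximized over $P$ at a point $y\in Y$ is also maximized over $Q$ at $y$.

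If $Q$ carries $Y$, the points of $Y$ are vertices of $Q$. Moreover, an edge $[y,y']$ of $P$ with endpoints in $Y$ is an edge of $Q$. Indeed, the corresponding face of $Q$ lies both in the ray from $y$ through $y'$ and in the ray from $y'$ through $y$. Finally, if $Q=\conv{Q_1,Q_2}$, there is a partition $Y=Y_1\sqcup Y_2$ such that $Q_i$ carries $Y_i$.

The next lemma handles Minkowski sums. It uses Shephard's argument with chains of triangles \cite{shephard}, as do \cite{valerdi, monotone}. We keep all the summands at once in order to retain containment in $Q$. Call $u\in K$ \textit{separated} if some face of $P$ meets every square but does not contain $u$.

\begin{lemma} \label{lem:rigid}
  Let $Q=\sum_sQ_s$ carry $Y$. Suppose that $|Y\cap K|\geq2$, or that $Y=X\cup\{u\}$ with $u\in K$ separated. Then there are $\lambda_s\geq0$ with sum $1$ such that
  \[
    Q\supseteq\sum_{s:\,\lambda_s>0}\lambda_sQ_s',
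  \]
  where each $Q_s'$ is a positive homothet of $Q_s$ that carries $Y$.
\end{lemma}
\begin{proof}
  Each $y\in Y$ is a vertex of $Q$, so it decomposes uniquely as $y=\sum_sy_s$ with $y_s\in Q_s$. A functional maximized over $Q$ at $y$ is maximized over $Q_s$ at $y_s$. For an edge $[y,y']$ of $Q$, we have $y_s-y_s'=\lambda_s(y,y')(y-y')$ with $\lambda_s(y,y')\geq0$. Three pairwise adjacent vertices are not collinear, so the coefficients of their three edges agree.

  We claim that, for some $u\in Y\cap K$, the number $\lambda_s(u,y)$ does not depend on $y\in Y\setminus\{u\}$. If $Y\cap K$ contains distinct points $u,u'$, this follows from the triangles $u,u',y$. In the other case, let $\varphi$ be a linear functional whose maximum on $P$ is attained exactly on a face that meets every square and misses $u$. For $x\in X$ in this face,
  \[
    \lambda_s(u,x)\,\big(\max_P\varphi-\varphi(u)\big)=\max_{Q_s}\varphi-\varphi(u_s).
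  \]
  So $\lambda_s(u,x)$ is the same for all such $x$. The triangles formed by $u$ and the sides of the squares extend this to all $x\in X$.

  Thus $y_s=\lambda_sy+w_s$ for all $y\in Y$, with $\lambda_s\geq0$. Summing over $s$ gives $\sum_s\lambda_s=1$ and $\sum_sw_s=0$. If $\lambda_s>0$, then $Q_s'=(Q_s-w_s)/\lambda_s$ carries $Y$. If $\lambda_s=0$, then $0\in Q_s-w_s$. The statement follows from $Q=\sum_s(Q_s-w_s)$.
\end{proof}

\begin{theorem} \label{thm:frame}
  Let $(X,K)$ be a frame of $P$.
  \begin{enumerate}[label=(\alph*)]
  \item If $|K|=2^m-2$, then $d(P)\geq m$. If equality holds, there is a zonotope $Z$ with $X\subseteq Z\subseteq P$.
  \item If every point of $K$ is separated, then $d_0(P)\geq|K|+1$. If equality holds, there is a zonotope $Z$ with $X\subseteq Z\subseteq P$.
  \item In either case, if a network attaining the bound has $q$ gates in its first layer, then $Z$ can be chosen with at most $q$ edge directions.
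  \end{enumerate}
\end{theorem}
\begin{proof}
  The set $K$ and a side of a square form a complete subgraph, so both inequalities follow from \cref{lem:clique}.\\

  (a) We prove two statements about $Q\in\cD_j$ by induction on $j\geq1$.
  \begin{enumerate}[label=(\roman*)]
  \item $Q$ does not carry a set consisting of $2^j-1$ points of $K$ and two opposite corners of a square.
  \item If $Q$ carries a set consisting of $X$ and $2^j-2$ points of $K$, then $X\subseteq Z\subseteq Q$ for some zonotope $Z$.
  \end{enumerate}
  Taking $Q=P$ and $j=m$ in (ii) then proves (a).

  Let $j=1$. In (ii) take $Z=Q$. For (i), suppose the zonotope $Q$ carries $u\in K$ and opposite corners $x,x'$ of a square $S$. Its edges $[u,x]$ and $[u,x']$ use disjoint sets of generators, so $x+x'-u\in Q$. The condition on the tangent cone at $x$ gives $x+\varepsilon(x'-u)\in P$ for some $\varepsilon>0$. This point lies in the affine hull of the face $\conv{S\cup\{u\}}$, hence in that face. But the plane of $S$ strictly separates it from the apex $u$, a contradiction.

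  Let $j\geq2$, and suppose $Q$ carries a set $Y$ as in (i) or (ii). Then $|Y\cap K|\geq2$, so \cref{lem:rigid} applies to the sum defining $Q$. A Minkowski combination, with weights summing to $1$, of zonotopes containing $X$ is again a zonotope containing $X$. It therefore suffices to treat each $Q_s'$, and we may assume $Q=\conv{Q_1,Q_2}$ with $Q_1,Q_2\in\cD_{j-1}$. Partition $Y=Y_1\sqcup Y_2$ so that $Q_i$ carries $Y_i$, with $|Y_1\cap K|\geq|Y_2\cap K|$.

  Suppose $|Y_1\cap K|\geq2^{j-1}$, which is always the case in (i). By \cref{lem:clique}, $Y_1$ consists of exactly $2^{j-1}$ points of $K$ and no point of $X$. The induction hypothesis then applies to $Q_2$ and $Y_2$. It gives a contradiction in (i) and the required zonotope in (ii).

  The only other possibility is that we are in (ii) and $|Y_1\cap K|=|Y_2\cap K|=2^{j-1}-1$. By \cref{lem:clique}, neither $Y_i$ contains both endpoints of a side. So $Y_1$ contains two opposite corners of every square, contradicting (i) for $j-1$.\\

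  (b) We show that if $Q\in\cI_j$ carries a set $Y$ consisting of $X$ and $j-1$ points of $K$, then $X\subseteq Z\subseteq Q$ for some zonotope $Z$. For $j=1$, take $Z=Q$. For $j\geq2$, one of the two hypotheses of \cref{lem:rigid} holds. As in (a), we may assume $Q=\conv{Q_1,p}$ with $Q_1\in\cI_{j-1}$ and $p$ a point. Then $Q_1$ carries $Y\setminus\{p\}$. If $p\notin Y\cap K$, the set $Y\cap K$ and a side avoiding $p$ form a complete subgraph of $G(Q_1)$ on $j+1$ vertices, contrary to \cref{lem:clique}. So $p\in Y\cap K$, and the induction hypothesis applies to $Q_1$.\\

  (c) Set the biases to zero. Each gate of the first layer then computes the support function of a segment or a point. Replace $\cD_1$ by the class of zonotopes whose edges are all parallel to these segments, and generate $\cD_2,\cD_3,\ldots$ by the usual recursion. Do the same for the classes $\cI_j$. The network shows that $P$ lies in the restricted class of the given depth. The restricted classes are contained in the original ones and are closed under Minkowski sums and positive homotheties. The inductions above therefore apply to them, and they produce a zonotope in the first restricted class.
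\end{proof}

\section{Depth of the Hard Polytopes} \label{sec:polytopes}

Fix a marginal system, and take $A,C,W,D$ from \cref{prop:nested}. Add two coordinates $\eta_1,\eta_2$, and put
\[
  X=A\times\{0,1\}^2,\qquad C'=C\times\{0,1\}^2,\qquad W'=W\times[0,1]^2=\conv{X\cup C'}.
\]
The squares are the sets $S_a=\{a\}\times\{0,1\}^2$. The linear function $\varphi_a$ vanishes on $S_a$ and is positive on the rest of $X\cup C'$.

Call the system \textit{nested} if some zonotope $Z$ satisfies $X\subseteq Z\subseteq W'$. By taking a product with $[0,1]^2$, or by deleting $\eta_1,\eta_2$, we see that this is equivalent to the existence of a zonotope between $A$ and $W$. Thus a system with an isotropic solution is nested, and a system with no solution is not. By \cref{lem:marginal}, it is $\EXP$-hard to decide whether a system is nested.

Our first construction turns the points of $C'$ into a complete subgraph. Let $m$ be the least odd positive integer with $2^m-2\geq\max\{3|C'|,|X|\}$. Then $r=(2^m-2)/3$ is an integer. List all points of $C'$ as $c_1,\ldots,c_r$, with repetitions as needed. For each $i\in[r]$ add a new coordinate plane, and let $w_{i1},w_{i2},w_{i3}$ be the vectors $(1,0),(0,1),(-1,-1)$ in that plane. The old points have zeros in the new coordinates. The \textit{split polytope} of the system is
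\[
  P=\conv{X\cup K},\qquad K=\{c_i+w_{ij}:i\in[r],\ j\in[3]\}.
\]

\noindent\textbf{Split polytopes.} If the system is nested, then $d(P)=m$ and $d_0(P)=2^m-1$. Otherwise, $d(P)=m+1$ and $d_0(P)\geq2^m$.
\begin{proof}
  We first check that $(X,K)$ is a frame. Fix $a\in A$ and distinct $u,u'\in K$. By adding to $\varphi_a$ a linear function of the $i$-th new plane, we can give the three points $c_i+w_{ij}$ any three values with mean $\varphi_a(c_i)>0$, without changing the values at the other points. Doing so for all $i$, we obtain a function that vanishes on $S_a\cup\{u,u'\}$ and is positive on the rest of $X\cup K$. The resulting face has dimension $4$, since the components of $u$ and $u'$ in the new coordinates are linearly independent. So $(X,K)$ is a frame with $|K|=2^m-2$. The faces $\eta_1=0$ and $\eta_1=1$ are disjoint and both meet every square, so every point of $K$ is separated.

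  \cref{thm:frame} gives $d(P)\geq m$ and $d_0(P)\geq2^m-1$. Since $P$ has at most $2^{m+1}$ vertices, we also have $d(P)\leq m+1$. If either lower bound is attained, some zonotope lies between $X$ and $P$. Deleting the new coordinates fixes $X$ and maps $P$ onto $W'$, so the system is nested.

  Conversely, let $Z$ be a zonotope with $X\subseteq Z\subseteq W'$. Each $c_i$ is the centroid of three points of $K$, so $W'\subseteq P$ and $P=\conv{Z\cup K}$. Adding the points of $K$ to $Z$ one at a time gives $d_0(P)\leq2^m-1$. Grouping $K$ into pairs writes $P$ as the convex hull of $2^{m-1}$ zonotopes, and a balanced tree of convex hulls gives $d(P)\leq m$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}(b, c)]
  Both problems lie in $\EXP$ by part (a). The vertices of the split polytope are computable in polynomial time, and each of the conditions $d(P)\leq m$ and $d_0(P)\leq2^m-1$ holds exactly when the system is nested. There are at most $2^{m+1}$ vertices, and $K$ together with a side of a square is a complete subgraph on $2^m$ vertices.
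\end{proof}

\begin{proof}[Proof of \cref{thm:width}]
  Take the system on $N$ variables with the single block $[N]$ and no forbidden patterns. Its only solution is the uniform distribution, which is isotropic and has $2^N$ points in its support. In the proof of \cref{prop:nested}, the list for $\widehat B$ has $O(N)$ points, and $|A|$ and $p$ are $O(N^2)$. Hence $|C|=O(Np+Tnp)=O(N^4)$, and the split polytope $P$ has $k=O(N^4)$ vertices.

  The system is nested, so $P$ attains both bounds of \cref{thm:frame}. Consider a network of minimal depth, in either model, with $q$ gates in its first layer. By \cref{thm:frame}(c) and projection, there is a zonotope between $A$ and $W$ with at most $q$ edge directions. \cref{prop:nested}(c) gives $q\geq2^N$. Finally, $k\leq2^{m+1}$ and $d(P)=m$, so a balanced tree of $k-1$ gates computes $\cF P$ in depth $d(P)+1$.
\end{proof}

Our second construction places all of $C'$ in one zonotope. Start again from $X$ and $C'$, and add two coordinates $h,h'$. For a set $Y$ in the old space, write $\widetilde Y=Y\times\{(1,0)\}$. Let $e$ be the unit vector of the coordinate $h'$. The \textit{corner polytope} of the system is
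\[
  P=\conv{\widetilde X\cup R},\qquad R=[0,e]+\sum_{c\in C'}[0,(c,1,0)].
\]
Since $\widetilde{C'}\subseteq R$, we have $\widetilde{W'}\subseteq P$. Consequently,
\begin{equation} \label{eq:corner}
  P=\conv{\widetilde Q,R}\qquad\text{whenever } X\subseteq Q\subseteq W'.
\end{equation}

\noindent\textbf{Corner polytopes.} $d(P)=2$ if the system is nested, and $d(P)=3$ otherwise.
\begin{proof}
  The function $\varphi_a$ is nonnegative on $P$. Its zero set in $R$ is $[0,e]$, and its zero set in $\widetilde X$ is $\widetilde{S_a}$. So $\conv{\widetilde{S_a}\cup\{0,e\}}$ is a face, and the coordinates $h,h'$ show that it has dimension $4$. Thus $(\widetilde X,\{0,e\})$ is a frame, and $d(P)\geq2$ by \cref{thm:frame}(a). Taking $Q=D\times[0,1]^2\in\cD_2$ in \eqref{eq:corner} gives $d(P)\leq3$. If the system is nested, we may take $Q$ to be a zonotope, and then $d(P)=2$.

  Conversely, suppose $d(P)=2$. By \cref{thm:frame}(a), some zonotope $Z$ satisfies $\widetilde X\subseteq Z\subseteq P$. The sides of the squares are edges of $P$, hence of $Z$. Every edge of a zonotope is a Minkowski summand, so $Z=Z_0+[0,f]$, where $f$ is the unit vector of the coordinate $\eta_1$. The inequalities $0\leq\eta_1\leq h$ hold on $\widetilde X$ and on every generator of $R$, hence on $P$. For $z\in Z_0$, applying them to $z$ and $z+f$ gives
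  \[
    h(z)\geq\eta_1(z)+1\geq1 .
  \]
  Thus $h\geq1$ on $Z$. It follows that $Z\cap\{h=1\}$ is a face of $Z$, and therefore a zonotope containing $\widetilde X$. The polytope $P$ lies in the cone generated by $\widetilde{W'}$ and $e$, so deleting $h,h'$ maps this face into $W'$. Hence the system is nested.
\end{proof}

\begin{proof}[Proof of \cref{thm:flatten}]
  Use \eqref{eq:corner} with $Q=D\times[0,1]^2$. Each summand of $D$ takes at most three gates in two layers, each segment takes one gate, and the outer convex hull takes one gate in a third layer. We obtain in polynomial time a convex max network with three hidden layers for the corner polytope. It has an equivalent with two hidden layers exactly when the system is nested.
\end{proof}

These results concern exact representation in unbounded dimension, and the reductions establish a gap of one layer. They leave open the complexity of approximating the depth, the complexity in fixed dimension, and whether \cref{thm:flatten} has an analogue for ICNNs of fixed depth.

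\end{document}
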